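# Linear Arrangements, Matrix Scaling, and a Short Proof of the Generalized Forster Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forster, Krause, Lokam, Mubarakzjanov, Schmitt, and Simon [8] showed that if a real $m\times n$ matrix $M$ has no zero entries, then every matrix with the same signs has rank at least $\sqrt{mn}\,\min_{x,y}|M_{x,y}|/\|M\|$. Their proof rests on Forster's theorem about putting vectors into isotropic position. We give a short proof of the same inequality that does without this theorem. Among the normalized matrices with the right signs and minimal rank, we choose one that maximizes the product of the absolute values of its entries. The inequality between the arithmetic and geometric means shows that its rows and columns are balanced, and the Cauchy–Schwarz inequality then gives the bound. In the final section, we recover the extension of Razborov and Sherstov from the same matrix.

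## 1 Introduction

Several lower bounds in complexity theory come down to showing that the signs of a matrix force its rank to be large. The obstacle is that signs say nothing about magnitudes. A matrix of low rank may have entries of wildly different sizes, so it has to be normalized before norms can be used to study it. This paper shows that a very elementary normalization is enough.

The quantity in question is the *minimal dimension* $d(M)$, also called the *sign-rank*, of a real matrix $M$ without zero entries. It is the least rank of a real matrix whose entries have the same signs as those of $M$.

Paturi and Simon [13] proved that $\log_2 d(M)$ equals the unbounded error communication complexity of $M$ up to an additive constant. The first strong lower bound for an explicit matrix is due to Forster [7], who bounded the minimal dimension of a $\pm1$-matrix by means of its operator norm. Forster et al. [8, Theorem 5] extended this to real matrices. Their generalized bound is the central result of [8], and it is the theorem we reprove. The explicit lower bounds in [8] on minimal dimension, threshold circuit size, and probabilistic OBDD size all follow from it.

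All earlier proofs that we know of pass through isotropic position, which was established by Forster [7] and is implicit in work of Barthe [3]. This includes the exposition of Alon, Moran, and Yehudayoff [1, Section 3.3.2]. It also includes the formulation through average margins by Hatami et al. [9], on which the recent work of Bun and Juvekar [4] builds.

We only rescale rows and columns. The ingredients are classical:

- Lemma 3 below is a weak form of Sinkhorn's scaling theorem [16]. Extremal proofs of that theorem have long been known; see [5] and the survey [10].
- The use of the arithmetic and geometric means to measure the effect of normalizing rows appears in the work of Linial, Samorodnitsky, and Wigderson [12], with the permanent in place of our product.
- Inequality (2) is Schur's test [15].
- The last step is the duality between trace norm and operator norm, a standard tool for sign matrices (see, e.g., [11]).

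The closest use of scaling known to us is that of Barak, Dvir, Wigderson, and Yehudayoff [2] and of Dvir, Saraf, and Wigderson [6]. They balance the *squares* of the entries to bound the rank of a matrix with a given pattern of zeros. Our contribution is the observation that balancing the *absolute values* yields the generalized Forster bound, with its exact constant. No result from the papers above is used without proof.

## 2 Definitions and Notations

Throughout, $X$ and $Y$ are nonempty finite sets, $m=|X|$, and $n=|Y|$. The indices $x$ and $y$ range over $X$ and $Y$, respectively.

**Facts from Linear Algebra** We write $L_2$ for the Euclidean norm and $\|M\|$ for the operator norm, so that $|a^\top Mb|\le\|M\|\,L_2(a)L_2(b)$. A matrix has rank at most $k$ exactly when all its minors of order $k+1$ vanish. Hence the matrices of rank at most $k$ form a closed set. Every $B\in\mathbb R^{X\times Y}$ of rank $k$ has a singular value decomposition

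$$B=\sum_{t=1}^k\sigma_t\,a_tb_t^\top , \tag{1}$$

where $a_1,\dots,a_k\in\mathbb R^X$ and $b_1,\dots,b_k\in\mathbb R^Y$ are orthonormal families and $\sigma_t=a_t^\top Bb_t>0$.

**Linear Arrangements and Balanced Matrices** Vectors $u_x,v_y\in\mathbb R^k$ form a *$k$-dimensional linear arrangement realizing $M$* if $M_{x,y}\langle u_x,v_y\rangle>0$ for all $x,y$. The matrices $(\langle u_x,v_y\rangle)_{x,y}$ with $u_x,v_y\in\mathbb R^k$ are precisely those of rank at most $k$. Thus $d(M)$ is also the least dimension of an arrangement realizing $M$, which is the definition used in [8].

We call $B\in\mathbb R^{X\times Y}$ *balanced* if

$$\sum_y|B_{x,y}|=\frac1m\ \text{ for every }x,\qquad\quad \sum_x|B_{x,y}|=\frac1n\ \text{ for every }y .$$

In particular, a balanced matrix satisfies $\sum_{x,y}|B_{x,y}|=1$.

## 3 The Lower Bound on the Minimal Dimension

Subsection 3.1 states the theorem and describes what its known proof requires. Subsection 3.2 contains the whole of the new proof.

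### 3.1 The Known Bound

**Theorem 1 (Forster et al. [8, Theorem 5]).** *Every matrix $M\in\mathbb R^{X\times Y}$ without zero entries satisfies*

$$d(M)\ \ge\ \frac{\sqrt{mn}}{\|M\|}\,\min_{x,y}|M_{x,y}| .$$

For $\pm1$-matrices this is Forster's bound [7].

**Example 2 (Forster [7]).** An $N\times N$ Hadamard matrix $H$ satisfies $HH^\top=NI$. Therefore $\|H\|=\sqrt N$ and $d(H)\ge\sqrt N$.

The proof in [8] quotes from [7] that a $k$-dimensional arrangement can be replaced by one consisting of unit vectors with $\sum_xu_xu_x^\top=\frac mk I_k$. This quoted step carries the difficulty. One first perturbs the $u_x$ into general position. One then optimizes over the invertible linear maps of $\mathbb R^k$. These do not form a compact set, so a separate argument, based on general position, must rule out degeneration. Finally, one shows that an optimal map gives the required identity.

The extremal problem below is posed on a compact set from the outset. It needs no general position, and its optimality condition comes from an inequality between positive numbers.

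### 3.2 A Proof by Balancing

**Lemma 3 (cf. Sinkhorn [16]).** *Let $M\in\mathbb R^{X\times Y}$ have no zero entries. Then there is a balanced matrix $B$ of rank $d(M)$ with the same signs as $M$.*

*Proof.* Let $k=d(M)$. The set

$$K=\Big\{B\in\mathbb R^{X\times Y}:\ \operatorname{rank}B\le k,\ \ \sum_{x,y}|B_{x,y}|=1,\ \ M_{x,y}B_{x,y}\ge0\text{ for all }x,y\Big\}$$

is closed and bounded. By the definition of $d(M)$, it contains a matrix without zero entries. Choose $B\in K$ maximizing $\prod_{x,y}|B_{x,y}|$. The maximum is positive, so $B$ has the same signs as $M$, and hence has rank exactly $k$.

The positive numbers $r_x=m\sum_y|B_{x,y}|$ have arithmetic mean $1$. Divide each row $x$ of $B$ by $r_x$. The absolute values in each row now sum to $1/m$, so the new matrix lies in $K$. The product has been divided by $(\prod_xr_x)^n$, so maximality gives $\prod_xr_x\ge1$. But the geometric mean is strictly smaller than the arithmetic mean unless all the numbers are equal. Hence $r_x=1$ for all $x$. The same argument applies to the columns of the same maximizer $B$. □

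*Proof of Theorem 1.* Let $k=d(M)$, and take $B$ from Lemma 3. Since $B$ is balanced, the Cauchy–Schwarz inequality gives, for all $a\in\mathbb R^X$ and $b\in\mathbb R^Y$,

$$\sum_{x,y}|B_{x,y}\,a(x)\,b(y)|\ \le\ \Big(\sum_{x,y}|B_{x,y}|\,a(x)^2\Big)^{1/2}\Big(\sum_{x,y}|B_{x,y}|\,b(y)^2\Big)^{1/2}=\ \frac{L_2(a)L_2(b)}{\sqrt{mn}} . \tag{2}$$

In particular, each $\sigma_t=a_t^\top Bb_t$ in (1) is at most $1/\sqrt{mn}$. Since $\sum_{x,y}|B_{x,y}|=1$ and the signs of $B$ and $M$ agree,

$$\min_{x,y}|M_{x,y}|\ \le\ \sum_{x,y}M_{x,y}B_{x,y}\ =\ \sum_{t=1}^k\sigma_t\,a_t^\top Mb_t\ \le\ \frac{k\,\|M\|}{\sqrt{mn}} .$$

□

## 4 An Application to Average Margins

The proof of Theorem 1 is complete. Later applications of Forster's method use a further consequence of isotropic position, namely that a small dimension implies a large margin on average [7, 9, 14]. We show that, for the average over all pairs $(x,y)$, this too follows from Lemma 3 without any loss.

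**Theorem 4 (Forster [7]).** *Let $M\in\mathbb R^{X\times Y}$ have no zero entries, and let $k=d(M)$. Then $M$ is realized by unit vectors $u_x,v_y\in\mathbb R^k$ with*

$$\sum_{x,y}|\langle u_x,v_y\rangle|\ \ge\ \frac{mn}{k} .$$

*Proof.* Take $B$ from Lemma 3, decompose it as in (1), and put

$$p_x=\big(\sqrt{\sigma_t}\,a_t(x)\big)_{t=1}^k,\qquad q_y=\big(\sqrt{\sigma_t}\,b_t(y)\big)_{t=1}^k .$$

Then $\langle p_x,q_y\rangle=B_{x,y}\ne0$, so $w_{x,y}=L_2(p_x)L_2(q_y)$ is positive. Moreover,

$$\sum_xL_2(p_x)^2=\sum_yL_2(q_y)^2=\sum_{t=1}^k\sigma_t\le\frac{k}{\sqrt{mn}} .$$

Applying (2) with $a(x)=L_2(p_x)$ and $b(y)=L_2(q_y)$ gives $\sum_{x,y}|B_{x,y}|\,w_{x,y}\le k/(mn)$. The unit vectors $u_x=p_x/L_2(p_x)$ and $v_y=q_y/L_2(q_y)$ realize $M$, and by Cauchy–Schwarz,

$$1=\Big(\sum_{x,y}|B_{x,y}|\Big)^2\le\Big(\sum_{x,y}|B_{x,y}|\,w_{x,y}\Big)\Big(\sum_{x,y}\frac{|B_{x,y}|}{w_{x,y}}\Big)\le\frac{k}{mn}\sum_{x,y}|\langle u_x,v_y\rangle| .$$

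□

The argument of [14] now gives the version of Theorem 1 that tolerates a few small entries.

**Corollary 5 (Razborov and Sherstov [14]).** *Let $S\in\{-1,+1\}^{X\times Y}$, and let $M\in\mathbb R^{X\times Y}$ satisfy $S_{x,y}M_{x,y}\ge0$ for all $x,y$. Suppose that $|M_{x,y}|\ge\gamma>0$ for all but at most $h$ pairs $(x,y)$. Then*

$$d(S)\ \ge\ \frac{\gamma\,mn}{\|M\|\sqrt{mn}+\gamma h} .$$

*Proof.* Apply Theorem 4 to $S$, with $k=d(S)$. For $1\le t\le k$, let $U_t=(u_x(t))_x$ and $V_t=(v_y(t))_y$. Then $\sum_tL_2(U_t)^2=m$ and $\sum_tL_2(V_t)^2=n$. Every term $M_{x,y}\langle u_x,v_y\rangle$ is nonnegative, and the exceptional pairs contribute at most $h$ to the sum in Theorem 4. Therefore

$$\gamma\Big(\frac{mn}k-h\Big)\le\sum_{x,y}M_{x,y}\langle u_x,v_y\rangle=\sum_{t=1}^kU_t^\top MV_t\le\|M\|\sum_{t=1}^kL_2(U_t)L_2(V_t)\le\|M\|\sqrt{mn} .$$

Solving for $k$ proves the claim. □
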